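\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Dz}{D_{\mathcal{N},0}}
\newcommand{\pto}{\xrightarrow{\;p\;}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One Agent at a Time: A Short Proof of the\\ Rate Loss Upper Bound in the CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
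\maketitle

\begin{abstract}
Atalik, K\"ose and Gastpar gave an upper bound on the rate loss in the CEO problem under mean-squared error, for a memoryless source of finite variance and finite differential entropy observed in independent Gaussian noises of equal variance. Their proof rests on a sum-rate bound that comes from the Berger--Tung theorem for continuous alphabets. We give a short, self-contained proof of their bound, for every number of agents and over the same range of distortions. Each agent rounds its observation to the nearest point of a homogeneous Poisson process and sends a random label of that point. The rounding error is exactly independent of the observation, and the analysis of the code reduces to Pythagoras' theorem and the ratio of the volumes of two balls. No coding theorem, Markov lemma or matching lemma is used.
\end{abstract}

\section{Introduction and Motivation}

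In the CEO problem of Berger, Zhang and Viswanathan \cite{bzv}, $M$ agents hold noisy versions of one source and describe them separately to a decoder that estimates the source. The Gaussian case under mean-squared error was studied in \cite{vb,oohama}. Eswaran and Gastpar \cite{eg} treated general sources in Gaussian noise. The extra rate that the agents need because they cannot pool their observations is called the rate loss.

In \cite[Theorem~3]{akg}, Atalik, K\"ose and Gastpar bound the rate loss from above in terms of the entropy power and the mean-squared error of the conditional mean of the source; see also \cite{akg2}. They subtract a lower bound on the cooperative rate from an upper bound on the distributed sum-rate, both available in \cite{eg}. The difficulty lies in the sum-rate bound. It is obtained in \cite[Appendix~B-C]{eg} from the Berger--Tung region, by explaining how Oohama's analysis and its Markov lemma extend to non-Gaussian sources.

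The purpose of a Markov lemma is to show that codewords chosen by separate encoders behave jointly as if they came from independent test channels. In this paper we use codebooks whose law is invariant under translations. The quantization errors are then independent at every block length, and no such lemma is needed.

\subsection{Contribution and Outline}
The bound is due to \cite{akg}. Our contribution is the proof.
\begin{itemize}
\item In Section~\ref{sec:one}, we show how much one agent can improve an estimate held by the decoder. This is the only code construction in the paper.
\item In Sections~\ref{sec:sum}--\ref{sec:loss}, we apply this step $M$ times, derive the cooperation bound from the definition of a code, and obtain \cite[Theorem~3]{akg}, restated as Theorem~\ref{thm:main}.
\item In Section~\ref{sec:asym}, we read off upper bounds in two limiting regimes. The lower bounds on the rate loss discussed in \cite{akg} are not treated here.
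\item In Section~\ref{sec:comp}, we credit the ideas we use and compare the proof with the known alternatives.
\end{itemize}

\subsection{Notation}
Logarithms are natural. The source $X$ has finite variance $\sigma_X^2$ and finite differential entropy $h(X)$. After subtracting a constant, we may assume $\E X=0$. The entropy power is $N(X)=e^{2h(X)}/(2\pi e)$, taken to be zero for a variable without a density. Agent $i\in\{1,\dots,M\}$ observes $Y_i=X+W_i$, where $X,W_1,\dots,W_M$ are independent and $W_i\sim\mathcal N(0,\sigma_W^2)$ with $\sigma_W^2>0$. Put
\begin{gather*}
Y(M)=\frac1M\sum_{i=1}^M Y_i,\qquad V(M)=\E[X\mid Y(M)],\\
m=\mathsf{mmse}(X\mid Y(M))=\E\big[(X-V(M))^2\big].
\end{gather*}
The best linear estimate of $X$ from $Y(M)$ has mean-squared error
\begin{equation}\label{eq:D0}
\Dz=\Big(\frac1{\sigma_X^2}+\frac M{\sigma_W^2}\Big)^{-1}\ge m .
\end{equation}
For a target distortion $D>0$ we write
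\begin{equation}\label{eq:theta}
\theta=\frac{\sigma_W^2}{M}\Big(\frac1D-\frac1{\sigma_X^2}\Big),
\end{equation}
so that $0<\theta<1$ exactly when $\Dz<D<\sigma_X^2$.

Bold letters denote vectors in $\mathbb R^n$. The blocks $\bX,\bW_i,\bY_i,\bV$ collect the values of $X,W_i,Y_i,V(M)$ in $n$ independent copies of the model. Inner products and norms are \emph{normalized}:
\[
\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_{k=1}^n x_ky_k,\qquad \|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle .
\]
We write $\pto$ for convergence in probability as $n\to\infty$.

A message of rate $R\ge0$ takes at most $\lceil e^{nR}\rceil$ values. In a code, agent $i$ maps $\bY_i$ to a message of rate $R_i$, and the decoder maps the $M$ messages to an estimate $\hat\bX$. Let $R_X^{\mathrm{CEO}}(D)$ be the infimum of $\sum_iR_i$ over sequences of codes with $\limsup_n\E\|\bX-\hat\bX\|^2\le D$. Let $R_X^{\mathrm R}(D)$ be the corresponding infimum for a single encoder that sees all of $\bY_1,\dots,\bY_M$. The rate loss is
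\[
L(D)=R_X^{\mathrm{CEO}}(D)-R_X^{\mathrm R}(D).
\]

\subsection{Standard Facts}
We use the law of large numbers in $L^1$, the elementary properties of entropy and mutual information, and the maximum entropy bound $h(\bA)\le\frac n2\log(2\pi e\,\E\|\bA\|^2)$ \cite{ct}.

We also use the homogeneous Poisson process of intensity $\lambda>0$ in $\mathbb R^n$ \cite{kingman}. It is a locally finite random set whose law is invariant under translations and orthogonal maps. A fixed set of volume $v$ contains $\lambda v$ of its points on average, and contains none with probability $e^{-\lambda v}$. Almost surely, exactly one of its points is nearest to a given location.

Call $\bB$ \emph{white} if $\E[\bB\bB^{\mathsf T}]$ is a multiple of the identity; the multiple is then $\E\|\bB\|^2$. This holds if the coordinates are i.i.d.\ with mean zero, or if the law is invariant under orthogonal maps, provided second moments are finite. If $\bB$ is white and independent of $\bA$, expanding the square gives
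\begin{equation}\label{eq:white}
\E\big[\langle\bA,\bB\rangle^2\big]=\frac1n\,\E\|\bA\|^2\;\E\|\bB\|^2 .
\end{equation}

\section{Adding One Agent}\label{sec:one}

Consider a single agent, who observes $\bY=\bX+\bW$. We say that a random vector $\bS$, defined for each $n$, is an \emph{estimate with error $d$} if $\|\bS\|$ is bounded by a constant independent of $n$ and $\|\bX-\bS\|^2\pto d$.

\begin{lemma}\label{lem:one}
Suppose that the decoder holds an estimate $\bS$ with error $d>0$, and that $(\bX,\bS)$ is independent of $\bW$. Let $q>0$, $s=\sigma_W^2+q$, and
\[
R>\frac12\log\frac{d+s}{q}.
\]
Using a shared random codebook independent of $(\bX,\bS,\bW)$, the agent can send a message of rate $R$ from which the decoder obtains an estimate $\bS'$ with error $ds/(d+s)$.
\end{lemma}

\begin{proof}
\emph{The code.} Fix $t$ with $d+s<t<qe^{2R}$. The codewords are the points of a homogeneous Poisson process $\mathcal C$ with one point on average in a ball of squared radius $q$. A ball of squared radius $z$ then contains $(z/q)^{n/2}$ codewords on average. Give the codewords independent labels, uniform on $\{1,\dots,\lceil e^{nR}\rceil\}$.

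The agent sends the label of the codeword $\bU$ nearest to $\bY$, breaking ties lexicographically. The decoder searches the ball
\[
\mathcal B=\{\mathbf u:\|\mathbf u-\bS\|^2\le t\}.
\]
If exactly one codeword in $\mathcal B$ has the received label, it calls that codeword $\hat\bU$. Otherwise it sets $\hat\bU=\bS$. It outputs
\[
\bS'=\bS+a(\hat\bU-\bS),\qquad a=\frac d{d+s}.
\]
In all cases $\|\bS'\|\le\|\bS\|+\sqrt t$, so $\|\bS'\|$ is bounded.

\emph{The rounding error.} Let $\bZ=\bU-\bY$, the point of $\mathcal C-\bY$ nearest to the origin. Given $(\bX,\bS,\bW)$, the set $\mathcal C-\bY$ has the same law as $\mathcal C$. Hence $\bZ$ is independent of $(\bX,\bS,\bW)$, its law is invariant under orthogonal maps, and
\[
\Prob(\|\bZ\|^2>z)=\exp\big(-(z/q)^{n/2}\big).
\]
Thus $\|\bZ\|^2$ has the law of $qT^{2/n}$, with $T$ exponential of mean one. So $\|\bZ\|^2\pto q$, and $\E\|\bZ\|^2\le q$ for $n\ge2$ by Jensen's inequality.

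The vectors $\bX-\bS$, $\bW$, $\bZ$ are independent and the last two are white. Their squared norms have bounded means and tend in probability to $d$, $\sigma_W^2$, $q$. By \eqref{eq:white}, their pairwise inner products tend to zero in probability. Therefore, for all constants $\alpha,\beta$,
\begin{equation}\label{eq:pyth}
\|\alpha(\bX-\bS)+\beta(\bW+\bZ)\|^2\pto\alpha^2d+\beta^2s .
\end{equation}

\emph{Decoding.} Since $\bU-\bS=(\bX-\bS)+(\bW+\bZ)$, \eqref{eq:pyth} gives $\|\bU-\bS\|^2\pto d+s<t$. Since $\bS$ is independent of $\mathcal C$, the ball $\mathcal B$ contains $(t/q)^{n/2}$ codewords on average. Both $\bU$ and $\mathcal B$ are determined by $(\bY,\bS,\mathcal C)$. Given these, each codeword other than $\bU$ has the same label as $\bU$ with probability at most $e^{-nR}$. By the union bound,
\begin{equation}\label{eq:union}
\Prob(\hat\bU\ne\bU)\le\Prob(\bU\notin\mathcal B)+(t/q)^{n/2}e^{-nR}\to0 .
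\end{equation}
When $\hat\bU=\bU$, we have
\[
\bX-\bS'=(1-a)(\bX-\bS)-a(\bW+\bZ).
\]
By \eqref{eq:pyth} and \eqref{eq:union},
\[
\|\bX-\bS'\|^2\pto(1-a)^2d+a^2s=\frac{ds}{d+s}.\qedhere
\]
\end{proof}

\section{Main Results}

\subsection{Sum-Rate Bound}\label{sec:sum}

Each use of Lemma~\ref{lem:one} adds $1/s$ to the reciprocal of the error, and the rates telescope. This gives the upper bound of \cite[Corollary~2]{eg}.

\begin{proposition}\label{prop:sum}
For $\Dz<D<\sigma_X^2$,
\begin{equation}\label{eq:sum}
R_X^{\mathrm{CEO}}(D)\le\frac12\log\frac{\sigma_X^2}{D}+\frac M2\log\frac1{1-\theta}.
\end{equation}
\end{proposition}

\begin{proof}
Put $s=\sigma_W^2/\theta$ and $q=(1-\theta)s>0$, so that $s=\sigma_W^2+q$. Define $d_i$ by $1/d_i=1/\sigma_X^2+i/s$. Then $d_0=\sigma_X^2$, $d_M=D$, and $d_i=d_{i-1}s/(d_{i-1}+s)$.

By the law of large numbers, $\bS_0=\mathbf 0$ is an estimate with error $d_0$. Apply Lemma~\ref{lem:one} to agents $1,\dots,M$ in turn, with independent codebooks, to obtain estimates $\bS_i$ with errors $d_i$. The independence hypothesis holds because $\bS_{i-1}$ is a function of $\bX,\bW_1,\dots,\bW_{i-1}$ and the first $i-1$ labeled codebooks. The sum-rate can be any number greater than
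\begin{align*}
\sum_{i=1}^M\frac12\log\frac{d_{i-1}+s}{q}
&=\sum_{i=1}^M\frac12\log\Big(\frac{d_{i-1}}{d_i}\cdot\frac sq\Big)\\
&=\frac12\log\frac{\sigma_X^2}{D}+\frac M2\log\frac1{1-\theta}.
\end{align*}

Now $\|\bX-\bS_M\|^2\le2\|\bX\|^2+2\|\bS_M\|^2$, where $\|\bX\|^2$ converges in $L^1$ and $\|\bS_M\|$ is bounded. So $\|\bX-\bS_M\|^2$ is uniformly integrable, and $\E\|\bX-\bS_M\|^2\to D$. The labeled codebooks are independent of the source and the noises. For each $n$, we can therefore fix a realization of them whose mean distortion is at most this average.
\end{proof}

\subsection{Cooperation Bound}\label{sec:coop}

The second ingredient is the lower bound in \cite[Eqn.~(15)]{eg}. The argument is classical: it combines the decomposition of Wolf and Ziv \cite{wolfziv} with the proof of Shannon's lower bound. We apply it directly to a code.

\begin{proposition}\label{prop:coop}
If $N(V(M))>0$ and $D>m$, then
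\begin{equation}\label{eq:coop}
R_X^{\mathrm R}(D)\ge\frac12\log\frac{N(V(M))}{D-m}.
\end{equation}
\end{proposition}

\begin{proof}
The samples are independent and $Y(M)$ is a sufficient statistic for $X$, so $\bV=\E[\bX\mid\bY_1,\dots,\bY_M]$. The output $\hat\bX$ of a code of rate $R$ is a function of the observations. Hence, by orthogonality,
\[
\E\|\bV-\hat\bX\|^2=\E\|\bX-\hat\bX\|^2-m .
\]
Since $\hat\bX$ takes at most $\lceil e^{nR}\rceil$ values,
\begin{align}
\log\lceil e^{nR}\rceil\ge I(\bV;\hat\bX)&\ge h(\bV)-h(\bV-\hat\bX)\nonumber\\
&\ge\frac n2\log\frac{N(V(M))}{\E\|\bV-\hat\bX\|^2},\label{eq:chain}
\end{align}
where the last step is the maximum entropy bound. Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Rate Loss Upper Bound}\label{sec:loss}

\begin{theorem}[{\cite[Theorem~3]{akg}}]\label{thm:main}
Let $X$ have finite variance and finite differential entropy, and let $M\ge1$ agents observe it in independent $\mathcal N(0,\sigma_W^2)$ noises. For $\Dz<D<m+N(V(M))$, where $m=\mathsf{mmse}(X\mid Y(M))$,
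\begin{align}
L(D)\le{}&\frac M2\log\frac1{1-\frac{\sigma_W^2}{M}\big(\frac1D-\frac1{\sigma_X^2}\big)}\nonumber\\
&+\frac12\log\frac{\sigma_X^2}{N(V(M))}-\frac12\log\frac D{D-m}.\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:D0} and the hypothesis, $0<D-m<N(V(M))$. Also $D<m+N(V(M))\le m+\Var(V(M))=\sigma_X^2$. Both propositions therefore apply, and the difference of \eqref{eq:sum} and \eqref{eq:coop} is \eqref{eq:main}.
\end{proof}

For $M\ge2$, the first term of \eqref{eq:main} is $\frac M{M-1}L_{\mathcal N}(D)$ with $L_{\mathcal N}(D)=\frac{M-1}2\log\frac1{1-\theta}$. This is the second form of the bound given in \cite{akg}.

\begin{remark}
Gaussianity of the noise was used only for the sufficiency of $Y(M)$. Lemma~\ref{lem:one} and Proposition~\ref{prop:sum} hold, with the same proofs, for any independent memoryless noises of mean zero and variance $\sigma_W^2$. They do not require $X$ to have a density.
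\end{remark}

\subsection{Asymptotic Consequences}\label{sec:asym}

The following variant avoids any study of how $N(V(M))$ depends on $M$.

\begin{corollary}\label{cor}
In the same model, for $\Dz<D<\sigma_X^2$,
\[
L(D)\le\frac12\log\frac{\sigma_X^2}{N(X)}+\frac M2\log\frac1{1-\theta}.
\]
\end{corollary}

\begin{proof}
The chain \eqref{eq:chain}, with $\bX$ in place of $\bV$, gives $R_X^{\mathrm R}(D)\ge\frac12\log(N(X)/D)$. Subtract this from \eqref{eq:sum}.
\end{proof}

\subsubsection{Many agents}
Fix $0<D<\sigma_X^2$. Then $M\theta$ is constant and $D>\Dz$ for large $M$, so
\[
\limsup_{M\to\infty}L(D)\le\frac12\log\frac{\sigma_X^2}{N(X)}+\frac{\sigma_W^2}2\Big(\frac1D-\frac1{\sigma_X^2}\Big).
\]
This is the bound of \cite[Corollary~4]{akg}.

\subsubsection{Distortion close to $\Dz$}
Fix $M$ and let $D=\Dz+\delta$. Then $1-\theta=\sigma_W^2\delta/(MD\Dz)$, so $L(D)\le\frac M2\log\frac1\delta+O(1)$ as $\delta\downarrow0$. This gives \cite[Theorem~8]{akg}.

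\subsection{Comparison with Earlier Proofs}\label{sec:comp}

The final subtraction is that of \cite{akg}, and Proposition~\ref{prop:coop} is standard. The simplification is in the proof of \eqref{eq:sum}, which combines several known ideas. Quantization followed by binning goes back to Wyner and Ziv \cite{wz}. Decoding the agents in succession, with the earlier ones as side information, is the approach of Draper and Wornell \cite{dw} and of Chen and Berger \cite{cb}. Making the error independent of the input by translation invariance is the principle of subtractive dither \cite{ziv}. The nearest-point calculation is the one behind Zador's random quantizers \cite{zador}, and Anantharam and Baccelli \cite{ab} used stationary Poisson codebooks for channel coding.

There are other ways to avoid proving a Markov lemma for the source at hand. Each of those known to us relies on a further tool.

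\subsubsection{Poisson matching}
The closest is the method of Li and Anantharam \cite{la}, which builds on \cite{leg}. Their Wyner--Ziv code also sends a random label of a Poisson point. It simulates a prescribed test channel using a process with an extra time coordinate. Their matching lemma then bounds the chance, given the encoder's point, that the decoder selects a different one. The result is a bound on the probability of excess distortion in terms of information densities, which must still be evaluated to reach \eqref{eq:sum}.

Lemma~\ref{lem:one} prescribes no test channel, because any independent white error of the right length satisfies \eqref{eq:pyth}. It also never needs the law of the other codewords given $\bU$, because the decoder's ball does not depend on the current codebook. The unconditional mean count in \eqref{eq:union} thus replaces both the matching lemma and the evaluation of information quantities. The likelihood encoder \cite{scp} is another general method, with the soft-covering lemma as its tool.

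\subsubsection{Nested lattices}
Dithered nested lattices \cite{zse} also produce an independent quantization error and lead to a second-moment analysis. They require lattice pairs that are good for quantization and for coding, and a proof that the norm of dither plus noise concentrates. Ordentlich and Erez \cite{oe} devote a paper to simplified proofs of these facts. For a Poisson codebook, their role is played by the probability that a ball is empty, together with \eqref{eq:white} and \eqref{eq:union}.

\subsubsection{Reduction to the Gaussian case}
Shomorony \emph{et al.} \cite{saaw} convert distributed codes for Gaussian sources into codes for other sources with the same covariance, by a central limit argument. That route takes the Gaussian coding theorem as an input. Here the Gaussian source is covered along with all the others.

\section{Conclusion and Outlook}

We proved the rate loss upper bound of \cite{akg} from the definition of a code, using one lemma that adds a single agent. The argument is tied to squared error and linear updates, and it does not give the general Berger--Tung region. It would be interesting to see whether decoding sets adapted to the source, in place of balls, give sharper bounds for non-Gaussian sources with an equally short proof.

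\appendix[Entropy of the Conditional Mean]

Theorem~1 of \cite{akg} is quoted there from \cite{akg2}. None of the proofs above uses it. We include it because, applied to $Y(M)$, it shows that $N(V(M))>0$ always holds in our model. Hence Propositions~\ref{prop:sum} and~\ref{prop:coop} give \eqref{eq:main} for all $\Dz<D<\sigma_X^2$. The argument is that of \cite{akg2}, with the Hatsell--Nolte identity \cite{hn} obtained by direct differentiation.

\begin{lemma}
Let $X$ have finite variance and finite differential entropy. Let $Y=X+W$, with $W\sim\mathcal N(0,\sigma^2)$ independent of $X$ and $\sigma^2>0$, and let $V=\E[X\mid Y]$. Then
\[
h(V)=h(Y)+\E\log\frac{\Var(X\mid Y)}{\sigma^2}\ge2h(X)-h(Y).
\]
\end{lemma}

\begin{proof}
We have $V=v(Y)$, where
\[
v(y)=\frac{\int x\,e^{(xy-x^2/2)/\sigma^2}p_X(x)\,dx}{\int e^{(xy-x^2/2)/\sigma^2}p_X(x)\,dx}.
\]
The Gaussian factor permits differentiation under the integrals, and the quotient rule gives $v'(y)=\Var(X\mid Y=y)/\sigma^2>0$. So $V$ has a density with $p_V(v(y))=p_Y(y)/v'(y)$. Since $h(Y)$ and $\E\, v'(Y)$ are finite, this gives the identity, with values in $[-\infty,\infty)$. The maximum entropy bound, applied conditionally on $Y$, now yields
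\begin{align*}
h(X)+h(W)&=h(Y)+h(X\mid Y)\\
&\le h(Y)+\tfrac12\E\log\big(2\pi e\,\sigma^2v'(Y)\big)\\
&=h(W)+\tfrac12\big(h(Y)+h(V)\big).\qedhere
\end{align*}
\end{proof}

\end{document}
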